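\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\sc One Bit of Talk: The Value of Strategic Communication in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with independent types send one round of private messages to their neighbours and then play a quadratic coordination game. We ask what share of the welfare gain from truthful reporting can be obtained in equilibrium. Suppose that preferences are identical, the coordination weight is fixed, and types have a common log-concave density. On the random network $G(n,p)$ with $np\to\infty$ and $n(1-p)\to\infty$, the best share converges to the fraction of a type's variance explained by saying whether it is above or below its mean. This is $3/4$ for uniform types and $2/\pi$ for normal types. The same law holds on every edge-regular network, with an explicit error that vanishes as the number of contacts a neighbour does not share with the sender grows. For uniform types we also find the exact share on sufficiently clustered edge-regular networks, and the limit curve from $3/4$ to $1$ when players miss a bounded expected number of links. Finally, for uniform types and fixed $p\in[1/4,1)$, biases whose spread is less than half the range of a type cannot raise the limit above $3/4$.
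\end{abstract}

\section{Introduction}\label{Sec:1}

A branch manager who sees strong local demand would like the branches she works with to expand along with her. Each of them also works with branches that will never hear her news, and so responds to it only in part. She therefore has a reason to overstate it, although nobody disagrees with her about what should be done. She also has considerable freedom: she can brief some colleagues in detail, give others a rough indication, and tell the rest nothing. How much can the organisation gain from the best use of this freedom? We show that, for a broad class of networks, it gains about as much as if each manager simply announced ``good'' or ``bad''.

We work in the model of Bhowmik, Ghosh, Kundu and Saha (2026), which combines the cheap talk of Crawford and Sobel (1982) with coordination between neighbours. They solve the action stage on every network. For Bayesian recipients, they study partitions on the complete network with public messages and on the three-player star, and observe that communication can be coarse even when preferences agree. In a related Gaussian model, Pin (2026) proves that full revelation is an equilibrium exactly when every component is a clique. These results identify an obstacle to communication that is absent from Hagenbach and Koessler (2010) and Galeotti, Ghiglino and Squintani (2013), where differences in preferences are what prevent truth-telling. They leave open how costly the obstacle is. To answer this one must bound all equilibria of a game in which a sender can tell different things to many recipients who react to one another.

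We measure the \emph{value of communication} by the largest equilibrium welfare gain over silence, divided by the gain from truthful reporting. Let $\rho_1$ be the fraction of a type's variance that is explained by whether the type exceeds its mean. Throughout, there is one round of communication, the coordination weight $\sigma$ is common, and types are independent draws from one log-concave density. Biases are identical except in our last result.

Our first result, Theorem \ref{thm:edge}, concerns edge-regular networks. In these, everyone has the same degree $d$, and each neighbour of a sender has the same number $t$ of contacts whom the sender cannot reach. The value lies between $\rho_1$ and $(1+h)\rho_1$, for an explicit $h\le 2/(2+\sigma t)$. For uniform types it is within $1/48$ of $3/(4-h)$ for every $\sigma$, and it equals $3/(4-h)$ under a spectral condition that holds whenever $t\le 3d/8$.

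Our second result, Theorem \ref{thm:random}, concerns random networks with $\sigma$ fixed. The value converges to $\rho_1$ whenever the expected numbers of links and of missing links per player both diverge. With uniform types, a large random network containing $99\%$ of the possible links thus loses a quarter of the gain from truthful reporting, just as one containing $1\%$ does, while the complete network loses nothing. The transition takes place when players miss a bounded number of links on average, and for uniform types we compute it exactly.

Our last result, Theorem \ref{thm:bias}, allows biases to differ by less than half the range of a uniform type. On $G(n,p)$ with fixed $p\in[1/4,1)$, no such profile raises the limiting value above $3/4$. The case $p=1/2$ covers almost every network on $n$ labelled players.

The upper bounds come from one observation. When the sender's incentive constraints are combined with her neighbours' first-order conditions in a regular network, the only quadratic terms that survive are covariances between neighbours who are \emph{not} linked to each other. Privacy makes every neighbour's response monotone in the sender's type. These covariances therefore cannot be reduced below the level generated by the first bit.

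Several ingredients have precedents. Binary messages emerge from strong exaggeration in Kawamura (2011), with many senders and one decision maker, and in Munif et al.\ (2026), where each member of a network broadcasts one public message and the game reduces to scalar problems. Our bounds cover arbitrary private messages to interacting recipients; the comparison of private and public audiences goes back to Farrell and Gibbons (1989). Bounding welfare by combining an envelope formula with the receiver's optimality condition is the method of Goltsman, H\"orner, Pavlov and Squintani (2009) and Alonso and Rantakari (2022), who have a single receiver. The geometric partition in our lower bound, and its variance, are known from the scalar model of Melumad and Shibano (1991), Alonso, Dessein and Matouschek (2008) and Rantakari (2008). Treating independent sources of information separately is familiar from Hagenbach and Koessler (2010) and Calv\'o-Armengol, de Mart\'i and Prat (2015).

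Section \ref{Sec:2} sets out the game and Section \ref{Sec:3} defines a local centrality. Sections \ref{Sec:4} and \ref{Sec:5} treat actions and messages. Section \ref{Sec:6} determines the value of communication, Section \ref{Sec:7} allows different biases, and Section \ref{Sec:8} concludes. The Appendix contains the estimates for random networks.

\section{The Model}\label{Sec:2}

The players $N=\{1,\dots,n\}$ form an undirected network $g$ with adjacency matrix $G$ and at least one link. Player $i$ has neighbours $N_i$ and degree $n_i$. She privately observes a type $k_i$, and the state is $\theta=\sum_i k_i$.

Types are independent with a common log-concave density $f$ and distribution function $F$. The support may be unbounded. We normalise their mean to zero, and take uniform types to be uniform on $[-1,1]$. For a type $k$, put
\[
V:=\E k^2,\qquad \hat k:=\E[k\mid \sgn k],\qquad V_1:=\E\hat k^2,\qquad \rho_1:=V_1/V .
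\]
Uniform types have $V=1/3$, $V_1=1/4$ and $\rho_1=3/4$. Normal types have $\rho_1=2/\pi$. Log-concavity implies that $(1-F)/f$ and $x\mapsto\E[k-x\mid k>x]$ are nonincreasing, and that $F/f$ is nondecreasing, on the interior of the support (Bagnoli and Bergstrom, 2005).

\subsection{Communication Game}

Having seen her type, each player $s$ sends a costless message $m_{sj}\in[0,1]$ to each $j\in N_s$. Messages are simultaneous, and only $s$ and $j$ see $m_{sj}$. A sender may randomise over her message profiles, independently of other senders.

\subsection{Coordination Game}

Players then choose real actions simultaneously, and player $i$ receives
\[
u_i=-(a_i-\theta-b_i)^2-\sigma\sum_{j\in N_i}(a_i-a_j)^2 .
\]
Here $\sigma>0$ and the biases $b=(b_i)$ are common knowledge. We write $r:=1/\sigma$. \emph{Welfare} is $W:=\sum_i\E u_i$.

\section{The Notion of Local Centrality}\label{Sec:3}

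Fix a sender $s$ of degree $d\ge1$. We omit her index when no confusion can arise. Put
\[
D:=r+d,\qquad \gamma:=1+1/D\in(1,2),\qquad t_j:=|N_j\setminus(N_s\cup\{s\})|\quad(j\in N_s).
\]
Thus $t_j$ counts the contacts of $j$ whom $s$ cannot reach. Vectors and matrices below are indexed by $N_s$, $J$ is the matrix of ones, and $|\cdot|$ is the Euclidean norm. Let $\bar A_{jl}=1$ if $j\ne l$ and $j,l$ are not linked, and $\bar A_{jl}=0$ otherwise. Define
\begin{equation}\label{eq:PQ}
P:=\frac{\bar A+\diag(n_j-d)}{\gamma},\qquad Q:=DI-J+P .
\end{equation}

\begin{definition}
The vector of \emph{local centralities} of $s$ is $\eta:=Q^{-1}\one$. We write
\[
H:=\sum_j\eta_j,\qquad h_s:=\frac{D|\eta|^2-H^2}{H}.
\]
\end{definition}

We shall see that $r\eta_j$ is the weight that $j$'s action puts on $k_s$ under truthful reporting. If all her neighbours must hold the same belief, a sender of type $k$ would like its mean to be $k/h_s$.

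\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[\emph{(i)}] Row $j$ of $P$ sums to $t_j/\gamma$. The matrix $Q$ is positive definite, its off-diagonal entries are negative, and $Q^{-1}$ is nonnegative. Moreover,
\[
\frac1{r+\max_l t_l/\gamma}\le\eta_j\le\frac1{r+\min_l t_l/\gamma}.
\]
\item[\emph{(ii)}] For every vector $z$, $\ \sum_j z_j^2/\eta_j\le\ip z{Qz}$ and $(\sum_j z_j)^2\le H\ip z{Qz}$.
\item[\emph{(iii)}] $0<h_s=1-\ip\eta{P\eta}/H$. If every $t_j$ equals $t$, then $\eta_j=1/(r+t/\gamma)$, $h_s=r\eta_j$ and $P\eta=(1-h_s)\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $j$ and $s$ have $c_j$ common neighbours, row $j$ of $\bar A$ sums to $d-1-c_j$, and $n_j=1+c_j+t_j$. This gives the row sums of $P$. Hence $Q$ is symmetric, with off-diagonal entries $-1+\bar A_{jl}/\gamma<0$ and row sums $r+t_j/\gamma>0$. It is strictly diagonally dominant, so it is positive definite, and its inverse is a Neumann series with nonnegative terms. Applying $Q^{-1}$ to $(r+\min_l t_l/\gamma)\one\le Q\one\le(r+\max_l t_l/\gamma)\one$ gives the bounds.

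(ii) Since $Q\eta=\one$,
\[
\ip z{Qz}-\sum_j\frac{z_j^2}{\eta_j}=\sum_{j<l}|Q_{jl}|\,\eta_j\eta_l\Bigl(\frac{z_j}{\eta_j}-\frac{z_l}{\eta_l}\Bigr)^2\ge0 .
\]
The second inequality follows from the first by Cauchy--Schwarz.

(iii) We have $H^2\le d|\eta|^2<D|\eta|^2$ and $H=\ip\eta{Q\eta}=D|\eta|^2-H^2+\ip\eta{P\eta}$. The remaining claims follow from (i).
\end{proof}

\section{Equilibrium}\label{Sec:4}

\begin{definition}
A profile of message and action strategies with square-integrable actions is an \emph{equilibrium} if, for every player and almost every type, no other choice of messages and subsequent action rule gives a higher conditional expected payoff.
\end{definition}

This places no restriction on beliefs off the equilibrium path, so our upper bounds apply in particular to perfect Bayesian equilibria. The equilibria we construct for the lower bounds are pure and perfect Bayesian.

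Let $W^{\rm sil}$ be welfare when all messages are constant, and $W^{\rm tr}$ welfare when every player is made to report her type to all her neighbours. In both cases actions form an equilibrium of the second stage.

\begin{definition}
The \emph{value} of an equilibrium is $(W-W^{\rm sil})/(W^{\rm tr}-W^{\rm sil})$. The \emph{value of communication} $\rho(g,b)$ is the supremum of this ratio over equilibria. When biases are identical we write $\rho(g)$.
\end{definition}

\subsection{Characterisation of Equilibrium Action Strategies}

Fix any message strategies. The first-order conditions for actions are
\begin{equation}\label{eq:foc}
(r+n_i)a_i=\E_i\Bigl[r(\theta+b_i)+\sum_{l\in N_i}a_l\Bigr],
\end{equation}
where $\E_i$ conditions on what $i$ has observed. The best-response map is a contraction in the norm $\max_i\|a_i\|_2$, so there is a unique square-integrable solution (Bhowmik et al., 2026, Theorem 4.4). Let $B$ solve $(r+n_i)B_i=rb_i+\sum_{l\in N_i}B_l$. Examining its largest and smallest coordinates shows that each $B_i$ lies between the smallest and largest bias.

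\begin{proposition}\label{prop:actions}
The solution of \eqref{eq:foc} is
\begin{equation}\label{eq:decomp}
a_i=B_i+r\sum_{s\in N}z_i^s ,
\end{equation}
where each $z_i^s$ has mean zero and vanishes unless $i\in N_s\cup\{s\}$. For a sender $s$, write $k=k_s$, $z=(z_j^s)_{j\in N_s}$ and $S=\sum_{j\in N_s}z_j$. Then $z_s^s=(k+S)/D$, and $z$ is the unique square-integrable vector, with each $z_j$ a function of $m_{sj}$, such that
\begin{equation}\label{eq:local}
\E[(Qz)_j-k\mid m_{sj}]=0\qquad(j\in N_s).
\end{equation}
Moreover $W-W^{\rm sil}=r^2\sum_s\Gamma_s$, where
\begin{equation}\label{eq:gain}
\Gamma_s:=\E|z|^2+\frac{2\E[kS]+\E S^2}{D^2},
\end{equation}
and $\Gamma_s=0$ for an isolated player.
\end{proposition}

\begin{proof}
Let $\omega_s$ consist of the type and outgoing messages of $s$. Let $\mathcal F_i^s$ be generated by $\omega_s$ if $i=s$ and by $m_{si}$ if $i\in N_s$, and be trivial otherwise. By contraction, the system
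\[
(r+n_i)z_i^s=\E\Bigl[k_s+\sum_{l\in N_i}z_l^s\Bigm|\mathcal F_i^s\Bigr]\qquad(i\in N)
\]
has a unique solution. Its means solve the homogeneous system and hence are zero. In particular $z_i^s=0$ when $\mathcal F_i^s$ is trivial. As the $\omega_s$ are independent, \eqref{eq:decomp} solves \eqref{eq:foc}.

The equation for $i=s$ reads $Dz_s^s=k+S$. Substituting it in the equations for $j\in N_s$ gives \eqref{eq:local}, because
\[
(r+n_j)z_j-\sum_{l\in N_j\cap N_s}z_l-S/D=\gamma(Qz)_j .
\]
The difference $e$ of two solutions of \eqref{eq:local} satisfies $\E\ip e{Qe}=0$, so it is zero.

Finally put $x_i=a_i-B_i$. Multiply \eqref{eq:foc} by $\sigma x_i$, take expectations and sum:
\[
\sum_i\E x_i^2+\sigma\sum_{\{i,j\}\in g}\E(x_i-x_j)^2=\sum_i\E[\theta x_i].
\]
Each link enters welfare twice. It follows that $W$ equals $\sum_i\E x_i^2=r^2\sum_{s,i}\E(z_i^s)^2$ plus a constant that does not depend on the message strategies. Under silence $z=0$, and subtraction gives \eqref{eq:gain}.
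\end{proof}

If $s$ sends all her neighbours the same message, with posterior mean $q$, then $z=q\eta$ solves \eqref{eq:local}. In that case
\begin{equation}\label{eq:common}
\Gamma_s=\frac{\E q^2}{V}\,\Gamma_s^{\rm tr},\qquad
\Gamma_s^{\rm tr}:=V\Bigl(|\eta|^2+\frac{2H+H^2}{D^2}\Bigr).
\end{equation}
The value of an equilibrium is therefore $\sum_s\Gamma_s/\sum_s\Gamma_s^{\rm tr}$.

\begin{lemma}\label{lem:receivers}
Put $\Lambda:=\E[kS]$. For any message strategies,
\begin{enumerate}
\item[\emph{(i)}] $\Lambda=\E\ip z{Qz}$;
\item[\emph{(ii)}] $\E|z_j|\le\eta_j\E|k|$ and $\E z_j^2\le\eta_j^2V$;
\item[\emph{(iii)}] $\Gamma_s\le\Gamma_s^{\rm tr}$, and $\ \dfrac{\Gamma_s}{\Gamma_s^{\rm tr}}\le\dfrac{\eta_{\max}}{\eta_{\min}}\cdot\dfrac{\Lambda}{HV}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), multiply \eqref{eq:local} by $z_j$, take expectations and sum. For (ii), write \eqref{eq:local} as
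\begin{equation}\label{eq:positive}
Q_{jj}z_j=\E\Bigl[k+\sum_{l\ne j}|Q_{jl}|z_l\Bigm| m_{sj}\Bigr].
\end{equation}
In either the $L^1$ or the $L^2$ norm, the vector $x=(\|z_j\|)_j$ then satisfies $Qx\le\|k\|\one$. Apply $Q^{-1}$. The first claim in (iii) follows from (ii). For the second, Lemma \ref{lem:matrix}(ii) gives $\E|z|^2\le\eta_{\max}\Lambda$ and $\E S^2\le H\Lambda$, while $\eta_{\min}H\le|\eta|^2$.
\end{proof}

\section{Characterisation of Equilibrium Message Strategies}\label{Sec:5}

For a number $x$ and a vector $z$, define
\[
u(x,z):=2x\sum_jz_j+\Bigl(\sum_jz_j\Bigr)^2-D|z|^2=2x\sum_jz_j+\ip z{(P-Q)z}.
\]
Since $D>d$, we have $u(0,z)\le0$. Put $\delta_j:=(B_j-B_s)/r$ and $c_s:=B_s-b_s=\sum_{j\in N_s}\delta_j$. Both vanish when biases are identical.

\begin{lemma}\label{lem:sender}
In any equilibrium there are sets of messages $M_j$, with $\Pr(m_{sj}\in M_j)=1$, such that the following holds. A type $k$ who sends any profile $m\in\prod_jM_j$ and then acts optimally obtains
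\[
\frac rD\,u\bigl(k-c_s,\;z(m)+\delta\bigr)
\]
plus a term that does not depend on $m$.
\end{lemma}

\begin{proof}
The action of $j\in N_s$ depends on $\omega_s$ only through $m_{sj}$. By Fubini's theorem, for all $m_{sj}$ in a set $M_j$ of probability one, it is given by \eqref{eq:decomp} for almost every $\omega_{-s}$. After sending $m\in\prod_jM_j$, the sender's best action is therefore $B_s+ry+r\sum_{i\ne s}z_s^i$, with $y=(k+S(m))/D$. The terms arising from $\omega_{-s}$ have mean zero and do not depend on $m$. Apart from their variances, her expected loss is $r$ times
\begin{equation}\label{eq:loss}
r\Bigl(y-\frac{k-c_s}r\Bigr)^2+\sum_j(y-z_j-\delta_j)^2 .
\end{equation}
The stated $y$ minimises this expression. The minimum is $(k-c_s)^2(1/r-1/D)-u(k-c_s,z+\delta)/D$.
\end{proof}

\subsection{A Bound on All Equilibria}

We use Chebyshev's association inequality: two nondecreasing square-integrable functions of one random variable have nonnegative covariance.

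\begin{proposition}\label{prop:key}
Suppose that biases are identical. Fix an equilibrium and a sender, and put $\mu_j:=\E[\hat kz_j]/V_1$. Then $0\le\mu_j\le\eta_j$, and
\begin{align}
\E[z_jz_l]&\ge V_1\mu_j\mu_l\qquad\text{for all }j,l\in N_s,\label{eq:assoc}\\
\Lambda+\E\ip z{Pz}&\le2V_1\sum_j\mu_j.\label{eq:key}
\end{align}
If types are uniform, then also
\begin{equation}\label{eq:keyU}
3\Lambda+\E\ip z{Pz}\le\sum_j\mu_j\le H .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Monotone responses.} Almost surely, the profile sent lies in $\prod_jM_j$ and maximises $u(k,z(m))$ on that set. Take two types $k<k'$ with such maximisers, inducing $z$ and $z'$. Adding their incentive constraints gives $S\le S'$. Hence
\[
y:=(k+S)/D<y':=(k'+S')/D .
\]
Either type could change her message to $j$ alone and keep her action. By \eqref{eq:loss},
\[
(y-z_j)^2\le(y-z_j')^2,\qquad (y'-z_j')^2\le(y'-z_j)^2 .
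\]
Adding gives $(y'-y)(z_j'-z_j)\ge0$, so $z_j\le z_j'$. The sets of optimal values of $z_j$ at different types are thus ordered, and at most countably many contain two points. So each $z_j$ is almost surely a nondecreasing function of $k$, even if the sender randomises.

\medskip\noindent
\textit{The first bit.} A function of $\sgn k$ with mean zero is a multiple of $\hat k$. Hence $\E[z_j\mid\sgn k]=\mu_j\hat k$, and $\mu_j\ge0$ by monotonicity. By Lemma \ref{lem:receivers}(ii),
\[
\mu_j\E|\hat k|\le\E|z_j|\le\eta_j\E|k|=\eta_j\E|\hat k| .
\]
Chebyshev's inequality, applied conditionally on $\sgn k$, gives \eqref{eq:assoc}.

\medskip\noindent
\textit{The envelope formula.} Let $U(x)$ be the supremum of $u(x,z(m))$ over $m\in\prod_jM_j$. This function is convex. It is finite at almost every type, hence on the interior of the support, which contains $0$. At almost every type $2S$ is a subgradient, and $U(0)\le0$. Thus $U(k)\le2\int_0^kS(x)\,dx$. By Lemma \ref{lem:receivers}(i),
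\begin{equation}\label{eq:envelope}
\Lambda+\E\ip z{Pz}=\E U(k)\le2\E\int_0^kS(x)\,dx=2\E[\psi(k)S],
\end{equation}
where $\psi=(1-F)/f$ for $k>0$ and $\psi=-F/f$ for $k<0$.

On each side of zero, $\psi$ is bounded and nonincreasing, while $S$ is nondecreasing. Also $\E[\psi\mid\sgn k]=\hat k$, since $\int_0^\infty(1-F)=\E[k1_{k>0}]$ and $\int_{-\infty}^0F=-\E[k1_{k<0}]$. Chebyshev's inequality conditional on $\sgn k$ gives $\E[\psi S]\le\E[\hat kS]=V_1\sum_j\mu_j$. This proves \eqref{eq:key}.

For uniform types $\psi=\sgn k-k=2\hat k-k$ and $V_1=1/4$. The right side of \eqref{eq:envelope} is then $\sum_j\mu_j-2\Lambda$, which proves \eqref{eq:keyU}.
\end{proof}

In a regular network $P=\bar A/\gamma$. Inequality \eqref{eq:key} then says that the sender's influence $\Lambda$ and the covariances between her unlinked neighbours must share a budget that depends only on the first bit.

\subsection{Partition Equilibria under Private Communication}

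Consider a partition of the type space into intervals, possibly singletons. Let $q(k)$ be the conditional mean of the cell containing $k$. Call the partition \emph{credible} for $s$ if
\begin{enumerate}
\item[(a)] for every type $k$, no cell mean is closer to $k/h_s$ than $q(k)$;
\item[(b)] $D(\eta_{\max}-\eta_{\min})\,|q+q'|\le H|q-q'|$ for all distinct cell means $q,q'$.
\end{enumerate}
The partition with one cell is always credible.

\begin{proposition}\label{prop:credible}
Suppose that biases are identical. If a credible partition is chosen for each sender, there is a perfect Bayesian equilibrium in which each sender reports her cell to all her neighbours. If $h_s\le1$, then the following hold.
\begin{enumerate}
\item[\emph{(i)}] If $D(\eta_{\max}-\eta_{\min})\le H$, then $s$ has a credible two-cell partition with $\E q^2/V\ge\rho_1$.
\item[\emph{(ii)}] If types are uniform and $D(\eta_{\max}-\eta_{\min})\le H\sqrt{1-h_s}$, then $s$ has a credible partition with $\E q^2/V=3/(4-h_s)$.
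\end{enumerate}
\end{proposition}

\begin{proof}
Let recipients read any unused message as the report of one fixed cell. Define actions at all histories by \eqref{eq:decomp}, with $z_j=\eta_jq_j$ when $j$ is told a cell of mean $q_j$, and with $z_s^s=(k+S)/D$ computed from the messages actually sent. These actions are sequentially optimal, and the payoff formula of Lemma \ref{lem:sender} holds for all messages.

Since $u(k,q\eta)=H(2kq-h_sq^2)$, condition (a) rules out deviations that tell everyone the same thing. Consider any profile $(q_j)$, and compare it with the lottery that tells everyone $q_j$ with probability $w_j:=\eta_j/H$. Expanding gives
\[
\sum_jw_j\,u(k,q_j\eta)-u\bigl(k,(\eta_jq_j)_j\bigr)
=\frac H2\sum_{j,l}w_jw_l\Bigl[H(q_j-q_l)^2+D(\eta_j-\eta_l)(q_j^2-q_l^2)\Bigr].
\]
This is nonnegative by (b), so no deviation is profitable.

(i) For a cutoff $x$, let $q^-(x)<0<q^+(x)$ be the two cell means and let $\phi(x)$ be their average. The means have opposite signs, so (b) holds. Condition (a) holds if $x=h_s\phi(x)$.

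By reflection assume that $\phi(0)\ge0$. For large enough $x$ in the interior of the support, $\phi(x)<q^+(x)/2<x$. This is clear if the support is bounded above, and otherwise follows from $q^+(x)\le x+q^+(0)$. So there is a least $x^*\ge0$ with $x^*=h_s\phi(x^*)$, and $\phi(x)\ge x/h_s\ge x$ on $[0,x^*]$. The derivative of $\E q^2$ with respect to the cutoff is
\[
2f(x)\bigl(q^+(x)-q^-(x)\bigr)\bigl(\phi(x)-x\bigr).
\]
Hence $\E q^2$ at $x^*$ is at least its value $V_1$ at $0$.

(ii) If $h_s=1$, then $\eta$ is constant, and we take the partition into singletons. Otherwise let $\lambda>1$ solve $\lambda+2+\lambda^{-1}=4/h_s$. Take the cutoffs $\pm\lambda^{-i}$, $i\ge0$, with $\{0\}$ as a separate cell. At an interior cutoff $x$, the adjacent means average to $x(\lambda+2+\lambda^{-1})/4=x/h_s$, which gives (a). Distinct means satisfy
\[
|q-q'|\ge\frac{\lambda-1}{\lambda+1}|q+q'|=\sqrt{1-h_s}\,|q+q'|,
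\]
which gives (b). Summing a geometric series,
\[
\E q^2=\frac{\lambda+2+\lambda^{-1}}{4(\lambda+1+\lambda^{-1})}=\frac1{4-h_s}.\qedhere
\]
\end{proof}

\begin{remark}
A leaf of the three-player star with $\sigma=1$ has $h_s=3/5$. Then $\lambda=(7+2\sqrt{10})/3$, the root found by Bhowmik et al.\ (2026).
\end{remark}

\section{The Value of Communication}\label{Sec:6}

\subsection{Edge-Regular Networks}

A network is \emph{edge-regular} with parameters $(d,t)$ if every player has degree $d$ and every linked pair has $d-1-t$ common neighbours. Examples include all regular networks without triangles, all strongly regular networks, and all regular networks whose links are equivalent under symmetry. Here $t_j=t$ for every sender and neighbour, and all $h_s$ equal
\[
h=\frac{\gamma}{\gamma+\sigma t}\le\frac2{2+\sigma t},\qquad\text{where }\gamma=1+\frac{\sigma}{1+\sigma d}.
\]
Let $-\tau$ be the least eigenvalue of any sender's matrix $\bar A$. These matrices are nonnegative with row sums $t$, so $\tau\le t$.

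\begin{theorem}\label{thm:edge}
Let $g$ be edge-regular, let biases be identical, and let $\sigma>0$.
\begin{enumerate}
\item[\emph{(i)}] For every log-concave density,
\[
\rho_1\le\rho(g)\le(1+h)\rho_1 .
\]
A value of at least $\rho_1$ is attained with two messages per player.
\item[\emph{(ii)}] For uniform types,
\[
\frac3{4-h}\le\rho(g)\le\frac{3+h}4 .
\]
\item[\emph{(iii)}] For uniform types, if $4(t+\tau)\le3\gamma d$, and in particular if $t\le3d/8$, then $\rho(g)=3/(4-h)$.
\item[\emph{(iv)}] For uniform types, every equilibrium of value $v$ satisfies
\[
\frac1{nd}\sum_s\sum_{j\in N_s}\E\Bigl(\frac{z_j^s}{\eta_j}-\hat k_s\Bigr)^2\le\frac23\Bigl(\frac34-v\Bigr)+\frac h4 .
\]
\end{enumerate}
\end{theorem}

The bounds in (ii) differ by $h(1-h)/(4(4-h))\le1/48$. Part (iv) says that, when $h$ is small, recipients in every nearly optimal equilibrium behave on average as if they had been told only the sign of the type.

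\begin{proof}
The vector $\eta$ is constant and $h\le1$. The lower bounds therefore follow from Proposition \ref{prop:credible} and \eqref{eq:common}. For the upper bounds fix an equilibrium and a sender, and put
\[
\iota:=\frac\Lambda{HV},\qquad\bar\mu:=\frac1H\sum_j\mu_j\in[0,1].
\]
By Lemma \ref{lem:receivers}(iii), $\Gamma_s/\Gamma_s^{\rm tr}\le\iota$. The entries of $P$ and of $\eta-\mu$ are nonnegative, so $\ip{\eta-\mu}{P(\eta-\mu)}\ge0$. With \eqref{eq:assoc} and $P\eta=(1-h)\one$, this gives
\begin{equation}\label{eq:triads}
\E\ip z{Pz}\ge V_1\ip\mu{P\mu}\ge V_1(1-h)(2\bar\mu-1)H .
\end{equation}

(i) Substituting \eqref{eq:triads} in \eqref{eq:key} gives $\iota\le(1-h+2h\bar\mu)\rho_1\le(1+h)\rho_1$.

(ii) Substituting it in \eqref{eq:keyU} gives
\begin{equation}\label{eq:iota}
4\iota\le2(1+h)\bar\mu+1-h\le2\bar\mu+1+h\le3+h .
\end{equation}

(iii) By Lemma \ref{lem:receivers}(i), the left side of \eqref{eq:keyU} is $\E\ip z{(3Q+P)z}$, and
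\[
\Gamma_s=\E\ip z{Rz},\qquad R:=I+(2Q+J)/D^2 .
\]
The matrices $P$ and $J$ commute, so $R$ and $3Q+P$ have a common orthogonal eigenbasis containing $\one$. On $\one$, the eigenvalue of $D^2R$ divided by that of $3Q+P$ is
\[
\frac12+\frac{D^2+d+r/2}{3r+4t/\gamma}.
\]
On an eigenvector orthogonal to $\one$, with $P$-eigenvalue $\xi\ge-\tau/\gamma$, it is
\[
\frac12+\frac{D^2+D/2}{3D+4\xi}.
\]
The hypothesis gives $3D+4\xi\ge3r+4t/\gamma>0$. Thus $3Q+P$ is positive definite, and the ratio is largest in the direction of $\one$, which is that of $\eta$. Now $\ip\eta{R\eta}=3\Gamma_s^{\rm tr}$ and $\ip\eta{(3Q+P)\eta}=(4-h)H$. Hence, for any message strategies,
\begin{equation}\label{eq:spectral}
\frac{\Gamma_s}{\Gamma_s^{\rm tr}}\le\frac3{4-h}\cdot\frac{\E\ip z{(3Q+P)z}}H .
\end{equation}
In equilibrium the last factor is at most one, by \eqref{eq:keyU}.

(iv) By Lemma \ref{lem:matrix}(ii), the average over $j$ of $\E(z_j/\eta_j)^2$ is at most $\Lambda/H=\iota/3$. So the average of $\E(z_j/\eta_j-\hat k)^2$ is at most $\iota/3-\bar\mu/2+1/4$. By \eqref{eq:iota} this is at most $\frac23(\frac34-\iota)+\frac h4$. The average of $\iota$ over senders is at least $v$.
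\end{proof}

\begin{remark}
Part (iii) applies to every cycle of length at least four when $\sigma\ge1$. For $\sigma=1$ it gives $h=4/7$ and a value of exactly $7/8$. It also applies, for every $\sigma$, to the Paley network on $n\ge25$ players, where $d=(n-1)/2$, $t=d/2$, and $\tau\le(1+\sqrt n)/2$ by eigenvalue interlacing.
\end{remark}

\begin{remark}
In a regular network without triangles, the bound also limits what recipients learn. There $Dz_j=\E[k+z_s^s\mid m_{sj}]$. For fixed $\sigma$ we have $\|z_s^s\|_2=O(1/d)$, $D\eta_j=1+O(1/d)$ and $h=O(1/d)$. Since $\E|z|^2\le\eta_j\Lambda\le d\eta_j^2(1+h)V_1$, the average neighbour learns at most a fraction $\rho_1+O(1/d)$ of the variance of the sender's type.
\end{remark}

\subsection{Random Networks}

The argument needs only approximate regularity, and only near the sender. Call $s$ \emph{$\varepsilon$-regular} if there is a number $t\ge r/\varepsilon$ such that
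\[
|t_j-t|\le\varepsilon t\quad\text{for all }j\in N_s,\qquad \frac1d\sum_{j\in N_s}(d-n_j)_+\le\varepsilon t .
\]

\begin{proposition}\label{prop:approx}
There are an absolute constant $C$, and $\varepsilon_0>0$ depending only on $\sigma$, with the following property. Suppose that biases are identical and that $s$ is $\varepsilon$-regular with $\varepsilon\le\varepsilon_0$. Then $\Gamma_s\le(\rho_1+C\varepsilon)\Gamma_s^{\rm tr}$ in every equilibrium, and $s$ has a credible two-cell partition with $\E q^2/V\ge\rho_1$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:matrix}(i), $\eta_j=(1+O(\varepsilon))\gamma/t$ uniformly in $j$. Put $e_j:=(d-n_j)_+$ and $P':=P+\diag(e_j)/\gamma$. The entries of $P'$ are nonnegative, and its row sums are $(t_j+e_j)/\gamma$. Writing $\bar\eta=\eta_{\max}$, we have
\[
\bar\eta t_j/\gamma=1+O(\varepsilon),\qquad d\bar\eta=(1+O(\varepsilon))H,\qquad \bar\eta^2\sum_je_j/\gamma=O(\varepsilon)H .
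\]
From $\ip{\bar\eta\one-\mu}{P'(\bar\eta\one-\mu)}\ge0$ and $0\le\mu\le\eta$ we obtain
\[
\ip\mu{P'\mu}\ge2\sum_j\mu_j-H-O(\varepsilon)H .
\]
By \eqref{eq:assoc} and Lemma \ref{lem:receivers}(ii), $\E\ip z{Pz}\ge V_1\ip\mu{P'\mu}-V\bar\eta^2\sum_je_j/\gamma$. Hence \eqref{eq:key} gives $\Lambda\le V_1H+O(\varepsilon)VH$. Lemma \ref{lem:receivers}(iii) now gives the upper bound.

The same estimates give $\ip\eta{P\eta}=(1+O(\varepsilon))H$, so $h_s\le1$ for small $\varepsilon$. Also $D(\eta_{\max}-\eta_{\min})/H=O(\varepsilon D/d)$ and $D/d\le1+r$. Proposition \ref{prop:credible}(i) therefore applies.
\end{proof}

In the random network $G(n,p)$, each pair is linked independently with probability $p=p_n$. The network is drawn before play and is common knowledge.

\begin{theorem}\label{thm:random}
Fix $\sigma>0$, let biases be identical, and let $g_n$ be distributed as $G(n,p)$.
\begin{enumerate}
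\item[\emph{(i)}] If $np\to\infty$ and $n(1-p)\to\infty$, then for every log-concave density
\[
\rho(g_n)\longrightarrow\rho_1\qquad\text{in probability}.
\]
The limit is attained by equilibria with at most two messages per player.
\item[\emph{(ii)}] If $n(1-p)\to\nu\in[0,\infty)$ and types are uniform, then
\[
\rho(g_n)\longrightarrow
\frac{\E\bigl[3(1+\sigma T)^{-1}(3+4\sigma T)^{-1}\bigr]}{\E\bigl[(1+\sigma T)^{-2}\bigr]}
\qquad\text{in probability},
\]
where $T$ is Poisson with mean $\nu$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The limit in (ii) equals $1$ at $\nu=0$, lies strictly between $3/4$ and $1$ for $\nu>0$, and tends to $3/4$ as $\nu\to\infty$.

\section{Heterogeneous Bias}\label{Sec:7}

Differences in bias enter our bound in two ways. Disagreement between a sender and her individual neighbours relaxes it, while the gap between her own bias and her mean action tightens it. On a well-connected network the second effect dominates once we sum over senders. Let $L=\diag(n_i)-G$ be the Laplacian of $g$, and $\lambda_2$ its second smallest eigenvalue.

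\begin{theorem}\label{thm:bias}
Let types be uniform on $[-1,1]$, and let $\mathcal B$ be the set of bias profiles with $|b_i-b_j|<1$ for all $i,j$.
\begin{enumerate}
\item[\emph{(i)}] Suppose that $g$ is edge-regular, $4(t+\tau)\le3\gamma d$, and $(H+1)\lambda_2>2D$. Then $\rho(g,b)\le3/(4-h)$ for all $b\in\mathcal B$, with equality exactly when biases are identical.
\item[\emph{(ii)}] Fix $\sigma>0$ and $p\in[1/4,1)$, and let $g_n$ be distributed as $G(n,p)$. Then
\[
\sup_{b\in\mathcal B}\rho(g_n,b)\longrightarrow\frac34\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{One sender.} Fix $b\in\mathcal B$, an equilibrium and a sender. Then $c:=c_s$ lies in $(-1,1)$. Let $U(k)$ be the supremum of $u(k-c,z(m)+\delta)$ over $m\in\prod_jM_j$. As in Proposition \ref{prop:key}, $U$ is convex, $U(c)\le0$, and $U'=2(S+c)$ almost everywhere. Since $k$ and $z$ have mean zero,
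\[
\Lambda+\E\ip z{Pz}-c^2-D|\delta|^2=\E U(k)\le2\E\bigl[(\sgn(k-c)-k)S\bigr]-2c^2 .
\]

Put $\alpha:=\Pr(k>c)$ and $\Phi(X):=\min_x\{\alpha x+\E(X-x)_+\}$. The functional $\Phi$ is subadditive and positively homogeneous, and conditional expectation does not increase it. Also $\E[X1_{k>c}]\le\Phi(X)$, with equality for $X=k$. Applying $\Phi$ to \eqref{eq:positive} and then using $Q^{-1}\ge0$ gives
\[
\E[z_j1_{k>c}]\le\Phi(z_j)\le\eta_j\Phi(k)=\eta_j(1-c^2)/4 .
\]
Thus $2\E[S\sgn(k-c)]=4\E[S1_{k>c}]\le H(1-c^2)$, and
\begin{equation}\label{eq:biased}
\E\ip z{(3Q+P)z}\le H-(H+1)c_s^2+D|\delta|^2 .
\end{equation}

\medskip\noindent
\textit{Summing over senders.} With $\beta:=B/r$, we have $c_s=-(L\beta)_s$. Writing $\delta^s$ for the vector $\delta$ of sender $s$,
\begin{equation}\label{eq:laplace}
\sum_s|\delta^s|^2=2\ip\beta{L\beta},\qquad\sum_sc_s^2=|L\beta|^2\ge\lambda_2\ip\beta{L\beta}.
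\end{equation}

(i) By \eqref{eq:spectral}, \eqref{eq:biased} and \eqref{eq:laplace},
\[
\rho(g,b)\le\frac3{4-h}\Bigl(1-\frac{(H+1)\lambda_2-2D}{nH}\ip\beta{L\beta}\Bigr).
\]
Since $\lambda_2>0$, the last inner product vanishes only when $B$ is constant, and then $b=B$ is constant. In that case equality follows from Theorem \ref{thm:edge}(iii).

(ii) Put $t=np(1-p)$. By Chernoff's bound, with probability tending to one, all degrees are $(1+o(1))np$ and all $t_j$, for all senders, are $(1+o(1))t$. Counting closed walks gives $\E\operatorname{tr}(G-\E G)^4=O(n^3)$, so we may also assume that $\|G-pJ\|=o(n)$ in operator norm. Then $\lambda_2\ge(1-o(1))np$. Uniformly over senders,
\[
\eta_j\sim1/t,\qquad H\to1/(1-p),\qquad\|P-(1-p)J\|=o(n).
\]
Hence $3Q+P$ is within $o(n)$ of $3dI+(1-4p)J$. As $p\ge1/4$, its least eigenvalue is $(4+o(1))t$.

Since $1+1/(1-p)>2$, for large $n$ we have $\lambda_2\min_s(H_s+1)\ge2\max_sD_s$. Summing \eqref{eq:biased} and using \eqref{eq:laplace} gives
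\[
\sum_s\E|z^s|^2\le\frac{1+o(1)}{4t}\sum_sH_s ,
\]
where $z^s=(z_j^s)_{j\in N_s}$. This holds uniformly over $b\in\mathcal B$ and over equilibria. By Lemma \ref{lem:receivers}(ii), the other term in \eqref{eq:gain} is $O(n^{-2})$, whereas $\Gamma_s^{\rm tr}\sim H_s/(3t)$ has order $1/n$. So the supremum is at most $3/4+o(1)$. The reverse inequality is Theorem \ref{thm:random}(i).
\end{proof}

\section{Conclusion}\label{Sec:8}

With identical preferences, the networks studied here allow talk to secure a definite share of the gain from truthful reporting, and a yes-or-no report secures it. Once neighbours have many contacts whom the sender cannot reach, neither a richer vocabulary nor selective private briefings add anything in the limit. Adding links at random does not raise this share until the number of links that a player \emph{lacks} is bounded.

We have not shown that $3/(4-h)$ is the exact value for uniform types on every edge-regular network; without the spectral condition our bounds leave a gap of at most $1/48$. Nor have we determined the value under large biases, or under unequal biases in sparse networks.

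\section{Appendix}

\textbf{Proof of Theorem \ref{thm:random}}

\medskip
Since $\eta_j\le1/r$, every sender satisfies
\begin{equation}\label{eq:crude}
0\le\Gamma_s\le\Gamma_s^{\rm tr}\le C_0n_s ,
\end{equation}
where $C_0$ depends only on $\sigma$ and $V$.

\medskip\noindent
\textit{1. Typical senders in part (i).}
Put $t=np(1-p)$, which tends to infinity, and fix a small $\varepsilon>0$. Let $\mathcal E_s$ be the event that $|n_s-np|\le\varepsilon np$ and that $|t_j-t|\le\varepsilon t$ for all $j\in N_s$. We claim that
\begin{equation}\label{eq:bad}
\Pr(\mathcal E_s^c)=o(t^{-4}).
\end{equation}
Let $T_s=n-1-n_s$ be the number of links that $s$ lacks. By Chernoff's bound there is $\kappa=\kappa(\varepsilon)>0$ such that, outside an event of probability $O(e^{-\kappa t})$, both $n_s/(np)$ and $T_s/(n(1-p))$ are within $\varepsilon/3$ of $1$. Condition on such a neighbourhood $N_s$. Each $t_j$ is binomial with parameters $(T_s,p)$. Decreasing $\kappa$ if necessary, the probability that some $t_j$ violates its bound is $O(np\,e^{-\kappa t})$.

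This is $o(t^{-4})$ if $p\le1/2$, since then $np\le2t$. It is also $o(t^{-4})$ if $t\ge\log^2n$. In the remaining case $n(1-p)<2\log^2n$. The probability that some neighbour is unlinked to two of the $T_s$ non-neighbours is then at most
\[
nT_s^2(1-p)^2=O(n^{-1}\log^8n)=o(t^{-4}).
\]
Otherwise every $t_j$ is $T_s$ or $T_s-1$, which is within $\varepsilon t$ of $t$ for large $n$. This proves \eqref{eq:bad}.

The degree $n_s$ has mean $np+O(1)$ and variance at most $t$. Conditionally on $N_s$, so does $n_j$ for each $j\in N_s$. By Markov's inequality, the average of $|n_j-n_s|$ over $N_s$ exceeds $\varepsilon t$ with probability $o(1)$. Call $s$ \emph{typical} if this does not happen and $\mathcal E_s$ holds. For large $n$, typical senders are $\varepsilon$-regular.

\medskip\noindent
\textit{2. Aggregation in part (i).}
Put $w=np/t^2$. On $\mathcal E_s$, Lemma \ref{lem:matrix}(i) and \eqref{eq:common} show that $\Gamma_s^{\rm tr}$ lies between two positive constant multiples of $w$. By \eqref{eq:crude}, \eqref{eq:bad} and Cauchy--Schwarz,
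\[
\E\bigl[\Gamma_s^{\rm tr}1_{\mathcal E_s^c}\bigr]\le C_0(\E n_s^2)^{1/2}\Pr(\mathcal E_s^c)^{1/2}=o(w).
\]
So the sum of $\Gamma_s^{\rm tr}$ over atypical senders has expectation $o(nw)$. With probability tending to one, the sum over typical senders is at least a constant multiple of $nw$. Atypical senders thus carry a vanishing share of $\sum_s\Gamma_s^{\rm tr}$.

Proposition \ref{prop:approx} and \eqref{eq:crude} now give $\rho(g_n)\le\rho_1+C\varepsilon+o(1)$ with probability tending to one. For the lower bound, let typical senders use the two-cell partitions of that proposition, and let the others be silent. By Proposition \ref{prop:credible} this is an equilibrium, and its value is at least $\rho_1-o(1)$. As $\varepsilon$ is arbitrary, (i) follows.

\medskip\noindent
\textit{3. Local centralities in part (ii).}
With probability tending to one, every player lacks at most $\Delta:=\log n$ links, because the binomial tail beyond $\Delta$ is $o(1/n)$. Assume this. Fix an integer $T\ge0$ and consider a sender with $T_s=T$. All estimates below are uniform over such senders.

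We have $0\le t_j\le T$, with $t_j=T$ for all but at most $T\Delta$ neighbours. Hence $1/(r+T)\le\eta_j\le1/r$. The absolute row sums of $P$, and so its operator norm, are at most $2\Delta$. The equation $Q\eta=\one$ reads $D\eta_j=1+H-(P\eta)_j$, so
\[
D(\eta_{\max}-\eta_{\min})\le4\Delta/r=o(H).
\]
Summing the same equation gives $\sum_j(r+t_j/\gamma)\eta_j=d$. Therefore $\eta_j\to1/(r+T)$ uniformly. Moreover $0\le d|\eta|^2-H^2\le d^2(\eta_{\max}-\eta_{\min})^2=O(\Delta^2)$. It follows that
\[
h_s\longrightarrow\frac r{r+T},\qquad\Gamma_s^{\rm tr}\sim\frac n{3(r+T)^2}.
\]
If $T=0$, then $\eta$ is constant and $h_s=1$ exactly. So for every $T$, Proposition \ref{prop:credible}(ii) applies when $n$ is large. It gives a credible partition with
\[
\frac{\Gamma_s}n\longrightarrow\frac1{(r+T)(3r+4T)} .
\]

\medskip\noindent
\textit{4. The upper bound in part (ii).}
Write any vector as $z=\bar z\one+e$ with $e\perp\one$. The entries of $P\one$ lie in $[0,T]$ and their average tends to $T$. Hence
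\begin{align*}
\ip z{(3Q+P)z}&=3rd\bar z^2+3D|e|^2+4\ip z{Pz}\\
&\ge(3r+4T-o(1))\,d\bar z^2+(3D-8\Delta)|e|^2-8T\sqrt d\,|\bar z||e| .
\end{align*}
Since $8T\sqrt d\,|\bar z||e|\le d|e|^2+16T^2\bar z^2$, this is at least $(3r+4T-o(1))|z|^2$. By \eqref{eq:keyU}, every equilibrium has $\E|z|^2\le H/(3r+4T-o(1))$. The other term in \eqref{eq:gain} is $O(1)$ by Lemma \ref{lem:receivers}(ii). Thus
\[
\frac{\Gamma_s}n\le\frac{1+o(1)}{(r+T)(3r+4T)},
\]
which matches Step 3.

\medskip\noindent
\textit{5. Aggregation in part (ii).}
Each $T_s$ is binomial with parameters $(n-1,1-p)$, and any two of them share only one potential link. By a variance bound, the fraction of senders with $T_s=T$ converges in probability to $e^{-\nu}\nu^T/T!$. By \eqref{eq:crude}, senders with $T_s>M$ contribute at most $C_0$ times their population share to $n^{-2}\sum_s\Gamma_s$ and to $n^{-2}\sum_s\Gamma_s^{\rm tr}$.

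For the lower bound, let these senders be silent and let the others use the partitions of Step 3. For the upper bound, use Step 4. Letting $n\to\infty$ and then $M\to\infty$ gives
\[
\rho(g_n)\longrightarrow\frac{\E[(r+T)^{-1}(3r+4T)^{-1}]}{\E[(r+T)^{-2}]/3},
\]
with $T$ Poisson of mean $\nu$. Substituting $r=1/\sigma$ proves (ii). \qed

\begin{thebibliography}{99}

\bibitem{ADM}
\textbf{Alonso, R., Dessein, W., \& Matouschek, N.} (2008). When does coordination require centralization? \textit{American Economic Review, 98}(1), 145--179.

\bibitem{AR}
\textbf{Alonso, R., \& Rantakari, H.} (2022). The art of brevity. \textit{Journal of Economic Behavior and Organization, 195}, 257--271.

\bibitem{BB}
\textbf{Bagnoli, M., \& Bergstrom, T.} (2005). Log-concave probability and its applications. \textit{Economic Theory, 26}(2), 445--469.

\bibitem{BGKS}
\textbf{Bhowmik, A., Ghosh, S. P., Kundu, I., \& Saha, S.} (2026). Who says what: Strategic communication in networks. arXiv:2610.40230.

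\bibitem{CMP}
\textbf{Calv\'o-Armengol, A., de Mart\'i, J., \& Prat, A.} (2015). Communication and influence. \textit{Theoretical Economics, 10}(2), 649--690.

\bibitem{CS}
\textbf{Crawford, V. P., \& Sobel, J.} (1982). Strategic information transmission. \textit{Econometrica, 50}(6), 1431--1451.

\bibitem{FG}
\textbf{Farrell, J., \& Gibbons, R.} (1989). Cheap talk with two audiences. \textit{American Economic Review, 79}(5), 1214--1223.

\bibitem{GGS}
\textbf{Galeotti, A., Ghiglino, C., \& Squintani, F.} (2013). Strategic information transmission networks. \textit{Journal of Economic Theory, 148}(5), 1751--1769.

\bibitem{GHPS}
\textbf{Goltsman, M., H\"orner, J., Pavlov, G., \& Squintani, F.} (2009). Mediation, arbitration and negotiation. \textit{Journal of Economic Theory, 144}(4), 1397--1420.

\bibitem{HK}
\textbf{Hagenbach, J., \& Koessler, F.} (2010). Strategic communication networks. \textit{Review of Economic Studies, 77}(3), 1072--1099.

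\bibitem{Kaw}
\textbf{Kawamura, K.} (2011). A model of public consultation: Why is binary communication so common? \textit{Economic Journal, 121}(553), 819--842.

\bibitem{MS}
\textbf{Melumad, N. D., \& Shibano, T.} (1991). Communication in settings with no transfers. \textit{RAND Journal of Economics, 22}(2), 173--198.

\bibitem{Munif}
\textbf{Munif, H., Couthures, A., Varma, V. S., Lasaulce, S., \& Ba\c{s}ar, T.} (2026). Network-induced strategic communication in opinion dynamics. arXiv:2607.16036.

\bibitem{Pin}
\textbf{Pin, P.} (2026). Truthful communication and exclusive information clubs. arXiv:2605.02776.

\bibitem{Ran}
\textbf{Rantakari, H.} (2008). Governing adaptation. \textit{Review of Economic Studies, 75}(4), 1257--1285.

\end{thebibliography}
\end{document}
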